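\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\T{\mathcal T}
\newcommand\DPLLT{\textsf{DPLL}($\T$)}
\newcommand\LKk{\textsf{LK}${}^{k}_{\textsf{DPLL}}$($\T$)}
\newcommand\LKp{\textsf{LK}${}^{p}$($\T$)}
\newcommand\sq[2]{#1;#2\vdash_{\T}}
\newcommand\Near{\mathrm{Near}}

\begin{document}
\title{Simulating \DPLLT\ with cuts of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we measure the cost of simulating \DPLLT, with backjumping, learning, forgetting and restarts, by proof-trees whose cuts have at most $k$ literals.

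Farooque, Lengrand and Mahboubi~\cite{FLM12} simulate that procedure in two sequent calculi. They use cuts of unbounded width, and they leave the left branch of every cut out of the size.

We count every branch. The runs we consider introduce no new atoms and justify their learnt and backjump clauses by resolution steps, which count towards their length. For $1\le k\le N/\log^{11}N$, we turn such a run of length $N$ into a proof, in either calculus, with cuts of width at most $k$ and size
\[2^{O\left(N/(k\log(N/k))\right)}.\]
For every $k$, size $N^2\,2^{O(1+N/k)}$ suffices.

We also prove a lower bound, already for the empty theory, which matches the first bound up to the constant in the exponent throughout its range. The closest earlier bounds are those of~\cite{BIW04}, for $k=1$ and with a gap of $\log\log N$ in the exponent, and the lower bounds of~\cite{EGM04} for fixed $k$.

Finally, it follows that cuts of width $N/\log N$ give a polynomial simulation, and that cuts of width $o(N/(\log N\log\log N))$ do not.
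\end{abstract}

\tableofcontents

\section{Encoding \DPLLT\ in \LKk}

In this section we turn runs of \DPLLT~\cite{NOT06} into proofs of Tinelli's inference system~\cite{Tin02}, extended with cuts of width at most $k$.

The simulation theorem of~\cite{FLM12} matches each rewrite step on a clause set $\phi$ by grafting trees of size at most $|\phi|+3$ onto open leaves of a partial proof. The left branches of the cuts come from a completeness theorem and are not counted. The relation with proof-search is pursued in~\cite{FGM13}. We translate complete runs rather than single steps, and we bound the size of the whole proof.

Earlier work covers the two ends of the range of $k$. Clause learning produces resolution refutations, also modulo theories~\cite{BKS04,RKG18}, and a dag-like proof becomes a polynomial-size tree if one may cut on its lines~\cite{Kra94}. Without cuts, the problem is to make resolution tree-like. For that, Ben-Sasson, Impagliazzo and Wigderson~\cite{BIW04} give an upper bound $2^{O(N\log\log N/\log N)}$ and a lower bound $2^{\Omega(N/\log N)}$. Esteban, Galesi and Messner~\cite{EGM04} extend the almost exponential separation, for fixed $k$, to tree-like $\mathrm{Res}(k)$, a close relative of our systems. Theorems~\ref{th:main} and~\ref{th:lower} determine how the exponent depends on both $N$ and $k$, for $k\le N/\log^{11}N$.

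The main obstacle is that one step of a run may handle a clause with far more than $k$ literals. Such a clause can only be recorded by finding a narrow part of it that is true, and each such search makes the proof branch. We first use random thresholds to limit that branching, which gives the exponent $N/k$. We then gain a logarithmic factor with a halving scheme in the tradition of~\cite{HPV77,DT85}, charging the cost of a separation to the atoms resolved on both of its sides.

Logarithms written $\log$ are binary. All implicit constants are absolute.

\subsection{Preliminaries: \LKk\ and search trees}

We fix a consistent theory $\T$. A \emph{clause} is a finite set of literals, read as a disjunction, and $\bot$ is the empty clause. For a set $C$ of literals, $C^\perp$ is the set of their negations. A \emph{$\T$-lemma} is a clause valid in $\T$. We write $\Delta\models_\T$ when the set of literals $\Delta$ is inconsistent with $\T$. The input $\phi$ is a finite set of non-empty clauses, with $|\phi|$ literal occurrences in total.

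\begin{definition}[The system \LKk]
For an integer $k\ge1$, the system \LKk\ has the rules of Figure~\ref{fig:lk}. The \emph{width} of a cut is the number $j$ shown there. The \emph{size} of a proof-tree is its total number of nodes.
\end{definition}

\begin{figure}[ht]
\[
\begin{array}{|c|}
\hline\\
\dfrac{\sq{\Delta,l^\perp}{\phi}\qquad\sq{\Delta,l}{\phi}}{\sq{\Delta}{\phi}}\ \mathit{Split}
\qquad
\dfrac{\sq{\Delta,l}{\phi,l}}{\sq{\Delta}{\phi,l}}\ \mathit{Assert}
\qquad
\dfrac{}{\sq{\Delta}{\phi,\bot}}\ \mathit{Empty}\\\\
\dfrac{\sq{\Delta}{\phi}}{\sq{\Delta}{\phi,l\vee C}}\ \mathit{Subsume}\ (\Delta,l^\perp\models_\T)
\qquad
\dfrac{\sq{\Delta}{\phi,C}}{\sq{\Delta}{\phi,l\vee C}}\ \mathit{Resolve}\ (\Delta,l\models_\T)\\\\
\dfrac{\sq{\Delta}{\phi,l_1,\ldots,l_j}\qquad\sq{\Delta}{\phi,l_1^\perp\vee\cdots\vee l_j^\perp}}{\sq{\Delta}{\phi}}\ \mathit{Cut}\ (j\le k)\\\\
\hline
\end{array}
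\]
\caption{System \LKk. In \emph{Split} and \emph{Assert}, both $\Delta,l$ and $\Delta,l^\perp$ are consistent with $\T$. In \emph{Split}, the atom of $l$ occurs in $\phi$.}
\label{fig:lk}
\end{figure}

This is the system with cut of~\cite{FLM12}, with a bound on the width and without the auxiliary weakening and inversion rules. We shall build its proofs through a simpler kind of tree.

\begin{definition}[Search trees]
A \emph{state} is a pair $(\rho,\Gamma)$ of a set of literals and a set of clauses. A clause $C$ is \emph{known} if it is in $\Gamma$ or is a $\T$-lemma. It is \emph{false} if $C^\perp\subseteq\rho$. A literal is \emph{unassigned} if its atom does not occur in $\rho$. A state is \emph{final} if some known clause is false. There are two moves:
\begin{itemize}
\item a \emph{split} on an atom $x$ has the children $(\rho\cup\{x\},\Gamma)$ and $(\rho\cup\{x^\perp\},\Gamma)$;
\item a \emph{cut} on a clause $C$, with $|C|\le k$, has the \emph{true} child $(\rho,\Gamma\cup\{C\})$ and the \emph{false} child $(\rho\cup C^\perp,\Gamma)$.
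\end{itemize}
A \emph{$k$-tree} for $\phi$ is a finite tree of moves that starts at $(\emptyset,\phi)$ and whose leaves are all final.
\end{definition}

\begin{lemma}[From trees to proofs]\label{lem:toproof}
A $k$-tree for $\phi$ with $S$ leaves, whose moves use at most $\nu\ge1$ atoms, all from $\phi$, gives a proof of $\sq{\emptyset}{\phi}$ in \LKk\ of size $O(\nu S)$. Its cuts are cuts of the tree.
\end{lemma}

\begin{proof}
We go through the tree from its root. A state $(\rho,\Gamma)$ is matched by a sequent $\sq{\Delta}{\psi}$ where $\Gamma\subseteq\psi$, and where $\Delta$ is consistent with $\T$ and entails every literal of $\rho$.
\begin{itemize}
\item Split on $x$: if $\Delta$ entails $x$ or $x^\perp$, we pass to the corresponding child. Otherwise we apply \emph{Split}.
\item Cut: we apply \emph{Cut}. The right premiss matches the true child. In the left premiss we treat the unit clauses $l_i$ in turn. If $\Delta,l_i\models_\T$, we close the branch by \emph{Resolve} and \emph{Empty}. If $\Delta$ entails $l_i$, we do nothing. Otherwise we apply \emph{Assert}. A branch that is still open then matches the false child.
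\item Leaf: since $\Delta$ is consistent, the known false clause is not a $\T$-lemma. So it is in $\psi$, and we close with $O(\nu)$ instances of \emph{Resolve} and one of \emph{Empty}.\qedhere
\end{itemize}
\end{proof}

\subsection{Justified runs of \DPLLT}

The procedure rewrites pairs $\Delta\,\|\,\psi$. Here $\psi$ is a set of clauses and $\Delta$ is a list of literals on distinct atoms, some of them annotated as decisions $l^d$. There is a \emph{conflict} if $C^\perp\subseteq\Delta$ for some $C\in\psi$. We recall the rules, together with the \emph{reason} of each literal that is not a decision.
\begin{itemize}
\item Decide appends a literal $l^d$.
\item Unit propagation appends $l$, with a reason $C\vee l\in\psi$ such that $C^\perp\subseteq\Delta$. Theory Propagate does the same with a $\T$-lemma $C\vee l$.
\item Fail returns \textsf{UNSAT} if there is a conflict and no decision.
\item Backtrack replaces $\Delta_1,l^d,\Delta_2$ by $\Delta_1,l^\perp$ if there is a conflict and $\Delta_2$ has no decision. The reason is the clause $(\Delta_1,l)^\perp$.
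\item $\T$-Backjump replaces $\Delta_1,l^d,\Delta_2$ by $\Delta_1,l'$ if there is a conflict. The reason is a clause $C\vee l'$ such that $\psi\models_\T C\vee l'$ and $C^\perp\subseteq\Delta_1$.
\item $\T$-Learn adds a clause entailed by $\psi$, $\T$-Forget removes a clause entailed by the others, and Restart empties $\Delta$.
\end{itemize}

\begin{definition}[Justified run]
Consider a run from $\emptyset\,\|\,\phi$ to \textsf{UNSAT}, interleaved with resolution steps on available clauses, and using only atoms of $\phi$. A clause is \emph{available} if it is in $\phi$, is a $\T$-lemma, is the reason given by an earlier Backtrack, or is the conclusion of an earlier resolution step.

The run is \emph{justified} if every learnt clause, and the reason of every $\T$-Backjump, is available when the rule is applied. Its \emph{length} is the number of rewrite steps and resolution steps.
\end{definition}

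\begin{remark}
The side-conditions have to be paid for in some way. Otherwise every unsatisfiable $\phi$ is refuted in two steps, by learning $\bot$ and failing, and the length of the run bounds nothing. First-UIP conflict analysis without clause minimisation resolves at most once on each literal that the backjump removes, and on no other literal. With that analysis, the length is at most twice the number of rewrite steps.
\end{remark}

\begin{definition}[Refutation graph]
A \emph{refutation graph} for $\phi$ is a sequence of nodes $v$ labelled with clauses $C_v$. A \emph{leaf} is labelled with a clause of $\phi$ or a $\T$-lemma. An \emph{inner node} $v$ has an atom $x$ as its \emph{pivot} and two earlier nodes $u,u'$ as its \emph{premisses}, with
\[C_u\subseteq C_v\cup\{x\}\qquad\text{and}\qquad C_{u'}\subseteq C_v\cup\{x^\perp\}.\]
The last node, called the \emph{root}, is labelled with $\bot$.
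\end{definition}

The next lemma is the usual extraction of a resolution proof~\cite{BKS04,RKG18}, arranged so that Backtrack also has linear total cost.

\begin{lemma}\label{lem:graph}
A justified run of length at most $N$ gives a refutation graph for $\phi$, on the atoms of $\phi$, with at most $N$ inner nodes.
\end{lemma}

\begin{proof}
We create leaves as needed, and we ensure that every available clause includes the label of some node. A resolution step needs one inner node. All reasons and all current clauses are available.

For Backtrack, let $\Delta_2=l_1,\ldots,l_s$ and $D_i=(\Delta_1,l,l_1,\ldots,l_i)^\perp$. The conflicting clause is included in $D_s$, and the reason of $l_i$ is included in $D_{i-1}\cup\{l_i\}$. We can therefore add $s$ inner nodes labelled $D_{s-1},\ldots,D_0$, and $D_0$ is the new reason. Fail is treated in the same way, without $\Delta_1,l$, and gives the root.

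Each of these nodes is charged to the rewrite step that appended $l_i$. As $l_i$ is then removed, no step is charged twice.
\end{proof}

For the rest of the section we fix such a graph, with $N\ge4$. We turn nodes with tautological labels into leaves, and we discard the nodes on which the root does not depend. Every atom of the graph is then a pivot, so there are at most $\nu=\min(N,|\phi|)$ atoms.

\subsection{Simulation with exponent $N/k$}

We put $q=\lfloor k/6\rfloor$ and $K=q+1$, so that $6q\le k$ and $k/6\le K\le k$. For a set $U$ of inner nodes, $\mu_U(x)$ is the number of nodes of $U$ with pivot $x$. For a literal $l$, $\mu_U(l)$ refers to its atom.

\begin{definition}[Strategies]
In a given state, a node is \emph{false} if its label is false. It is \emph{settled} if its label meets $\rho$ or includes a known clause.

To \emph{ask} a set $W$ of unassigned literals, with $1\le|W|\le k$, is to cut on $W$ if $|W|\ge2$, and to split on its atom if $|W|=1$. The answer ``true'' settles every node whose label includes $W$. The answer ``false'' makes $W$ false.

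A \emph{strategy} is a finite tree of moves, and its \emph{cost} is the natural logarithm of its number of leaves. A strategy stops whenever it reaches a final state, and our claims about its outcome concern its other leaves.
\end{definition}

Costs add up when strategies are played one after another. The leaves of the graph are always settled, and a settled node stays settled. If a settled node is false, the state is final.

\begin{definition}[Exits and escapes]
Let $U$ be a set of inner nodes and $r\in U$. In a given state, $R(U,r)$ is the set of nodes $u$ for which there is a path $r=v_0,\ldots,v_s=u$ of unsettled nodes, each a premiss of the one before, with $v_0,\ldots,v_{s-1}\in U$. The \emph{exits} of $(U,r)$ are the nodes of $R(U,r)\setminus U$.

When $r$ is false, an \emph{escape} from $(U,r)$ is a strategy that makes false one of the nodes that were exits at its start.
\end{definition}

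\begin{remark}\label{rem:path}
The set $R(U,r)$ can only shrink as moves are made. Along any path $v_0,\ldots,v_s$ of premisses, $C_{v_s}\setminus C_{v_0}$ has at most $s$ literals, and their atoms are pivots of $v_0,\ldots,v_{s-1}$. If $U$ is the set of all inner nodes and $r$ is the root, there is no exit. Every leaf of an escape is then final.
\end{remark}

\begin{lemma}[Narrow escape]\label{lem:finish}
If $r\in U$ is false and every node of $R(U,r)\cap U$ has at most $k$ unassigned literals, then there is an escape from $(U,r)$ with at most $2|U|$ leaves.
\end{lemma}

\begin{proof}
We go through the initial set $R(U,r)\cap U$ from the earliest node to the latest, and we ask the unassigned literals of each node that is neither settled nor false. We stop at the first node $v$ that is false after its turn, which is $r$ at the latest.

We then split on the pivot of $v$ if it is unassigned. Now some premiss $u$ of $v$ is false. If $u$ is settled, the state is final. Otherwise $u$ was in $R(U,r)$ at the start. It is not in $U$, because the nodes treated before $v$ are settled.
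\end{proof}

To make nodes narrow, we ask their literals as soon as there are too many of them. With a fixed threshold, almost every node might be asked. We use a random threshold, which behaves independently on disjoint sets of atoms.

\begin{lemma}[Sweep]\label{lem:sweep}
Let $r\in U$ be false, let $p$ be an integer with $1\le p\le k/2$, and let $m\ge1$. Let $X$ be a set of atoms with $\mu_U(x)\le m$ for all $x\in X$. At cost at most $(6+\ln m)|X|/p$, we can ensure that every node of $R(U,r)$ has fewer than $2p$ unassigned literals over $X$.
\end{lemma}

\begin{proof}
Choose independent numbers $\delta_x\in\{p,\ldots,2p-1\}$, for $x\in X$, with
\[\Pr[\delta_x\ge w]=(2-w/p)^{1/p}\qquad\text{for integers }p\le w\le2p.\]
A set $W$ of literals on distinct atoms of $X$ is \emph{safe} if $|W|\le\delta_x$ for each of its atoms $x$. Subsets of safe sets are safe. Sets of size at most $p$ are safe, and sets of size at least $2p$ are not.

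For $p\le w\le2p$, a set of size $w$ is safe with probability $g(2-w/p)$, where $g(t)=t^{2-t}$. On $(0,1]$ we have $0\le g'(t)=t^{1-t}(2-t-t\ln t)\le3$. Hence, for any fixed $W$ and $l\in W$,
\begin{equation}\label{eq:boundary}
\Pr[\,W\setminus\{l\}\text{ is safe and }W\text{ is not}\,]\le 3/p.
\end{equation}

\emph{The strategy.} Let $W(u)$ be the current set of unassigned literals of $C_u$ over $X$. We visit the nodes from the latest to the earliest. If $u$ is currently in $R(U,r)$ and $W(u)$ is not safe, we ask $W(u)$. Either answer leaves $u$ settled or $W(u)$ empty. So every visited node that is still in $R(U,r)$ has a safe set, which gives the required outcome.

Suppose that $u$ is asked. Then $u\ne r$, so $u$ is a premiss of a visited node $v\in R(U,r)\cap U$. We have $W(u)\subseteq W(v)\cup\{l\}$, where $l$ is the pivot literal attached to that premiss. Since $W(v)$ is safe, $l\in W(u)$ and $W(u)\setminus\{l\}$ is safe. In particular the pivot of $v$ is in $X$, and $2\le p+1\le|W(u)|\le2p\le k$. So the question is a legal cut, and a true answer leaves $\rho$ unchanged.

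\emph{The number of leaves.} A branch is determined by the nodes $u_1,\ldots,u_j$ at which it answers ``false''. Each such answer assigns more than $p$ atoms, so $j\le|X|/p$. For each $u_i$ we record one edge from a node $v$ to its premiss $u_i$, as above. There are at most $2m|X|$ possible edges.

Fix a set of $j$ edges. If it is the record of a branch, then the sets $W_1,\ldots,W_j$ asked at $u_1,\ldots,u_j$ can be read from it without knowing the $\delta_x$. Indeed, $W_i$ is the initial set $W(u_i)$ without the literals on atoms of $W_1,\ldots,W_{i-1}$. These sets have disjoint atoms, and each must satisfy the event in~\eqref{eq:boundary} for the literal of its edge. So the set of edges is a record with probability at most $(3/p)^j$. The expected number of leaves is at most
\[\sum_{j\le|X|/p}\frac{(2m|X|)^j}{j!}\Bigl(\frac3p\Bigr)^j\le m^{|X|/p}\,e^{6|X|/p}.\]
We fix numbers $\delta_x$ for which the number of leaves is at most its expectation.
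\end{proof}

\begin{lemma}[Narrowing]\label{lem:narrow}
Let $r\in U$ be false and let $X$ be a set of atoms. At cost
$O\bigl(\frac1K\sum_{x\in X}\sqrt{\mu_U(x)}\bigr)$,
we can ensure that every node of $R(U,r)$ has at most $q$ unassigned literals over $X$.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:path}, every unassigned literal $l$ of these nodes has $\mu_U(l)\ge1$. We treat in turn the classes $X_i=\{x\in X\mid16^i\le\mu_U(x)<16^{i+1}\}$, for $i\ge0$. Let $p_i=\lfloor q/2^{i+2}\rfloor$.
\begin{itemize}
\item If $p_i=0$, then $K\le2^{i+2}$. We split on all unassigned atoms of $X_i$, at cost at most $|X_i|\le2^{i+2}|X_i|/K$.
\item If $p_i\ge1$, then $p_i\ge K/2^{i+4}$. We apply Lemma~\ref{lem:sweep}, at cost $O((i+1)2^i|X_i|/K)$.
\end{itemize}
Both costs are $O(4^i|X_i|/K)$, and $4^i\le\sqrt{\mu_U(x)}$ on $X_i$. At most $\sum_i2p_i\le q$ unassigned literals over $X$ remain in each node.
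\end{proof}

Applying Lemma~\ref{lem:narrow} to all atoms, and then Lemma~\ref{lem:finish}, gives the following.

\begin{corollary}\label{cor:base}
There is a constant $c_0$ such that, whenever $r\in U$ is false, some escape from $(U,r)$ costs at most $c_0|U|/K+\ln(2N)$.
\end{corollary}

\begin{theorem}\label{th:basic}
If $\phi$ has a justified run of length at most $N$, where $N\ge4$, then for every $k\ge1$ the sequent $\sq{\emptyset}{\phi}$ has a proof in \LKk\ of size $N^2\,2^{O(1+N/k)}$. If $k\ge\min(N,|\phi|)$, it has one of size $O(N\min(N,|\phi|))$.
\end{theorem}

\begin{proof}
Let $U$ be the set of all inner nodes and let $r$ be the root. Corollary~\ref{cor:base} gives a $k$-tree with at most $2Ne^{c_0N/K}$ leaves. If $k\ge\nu$, Lemma~\ref{lem:finish} alone gives one with at most $2N$ leaves. We conclude by Lemma~\ref{lem:toproof}.
\end{proof}

The second bound is the familiar simulation with unrestricted cuts. It amounts to $O(|\phi|)$ inferences per step, as in~\cite{FLM12}, with the left branches now included.

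\subsection{Simulation with a logarithmic saving}

Let $\Lambda=\log N$. We begin by splitting on frequent literals, a technique from~\cite{CEI96,BIW04}.

\begin{lemma}[Preparation]\label{lem:prep}
At cost $O(N/(K\Lambda)+\Lambda)$, we can ensure that every unassigned literal occurs in at most $K\Lambda^2$ unsettled nodes, and that every unsettled node has at most $K\Lambda^3$ unassigned literals.
\end{lemma}

\begin{proof}
While some literal violates the first condition, we ask it. This gives at most $N/(K\Lambda^2)$ true answers on a branch.

While some nodes violate the second condition, one of the at most $2N$ unassigned literals occurs in at least a fraction $K\Lambda^3/(2N)$ of them, and we ask it. A true answer settles that fraction, and no answer creates a new violation. This gives at most $1+2N\ln N/(K\Lambda^3)$ true answers.

A branch thus has at most $N$ questions and at most $t=O(1+N/(K\Lambda^2))$ true answers. So there are at most $(N+1)^t$ branches.
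\end{proof}

We now fix a state reached by the preparation and only consider states that come after it. All sets $U,I,J$ below consist of nodes that are unsettled in the fixed state. For such a node $u$, let $L_u$ be the set of literals of $C_u$ that are unassigned in the fixed state. Remark~\ref{rem:path} also holds for the sets $L_u$. Let $\Near(r)$ be the set of such nodes $u$ with $|L_u\cap L_r|\ge K$. By counting occurrences,
\begin{equation}\label{eq:near}
|\Near(r)|\le K\Lambda^3\cdot K\Lambda^2/K=K\Lambda^5.
\end{equation}

\begin{definition}[Escape bounds]
A pair $(\alpha,\beta)$ of non-negative numbers is an \emph{escape bound} if, for every state, every $U$ and every false $r\in U$, some escape from $(U,r)$ costs at most $\alpha|U|+\beta$.
\end{definition}

\begin{definition}[Cores]
Let $\sigma_J(u)$ be the sum of the $3q+1$ smallest values $\mu_J(l)$ with $l\in L_u$. If $|L_u|\le3q$, we put $\sigma_J(u)=\infty$. The \emph{core} of $J$ is $\widehat J=\{u\in J\mid\sigma_J(u)>0\}$.
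\end{definition}

\begin{remark}\label{rem:core}
The core consists of the nodes $u\in J$ with at most $3q$ literals $l\in L_u$ such that $\mu_J(l)=0$. Such literals are inherited from premiss to conclusion inside $J$. So a premiss in $J$ of a node of $\widehat J$ is in $\widehat J$. Both $\sigma_J$ and $\widehat J$ grow with $J$, and $\sigma_{J\cup J'}\ge\sigma_J+\sigma_{J'}$ when $J$ and $J'$ are disjoint.
\end{remark}

\begin{definition}[Separation weight]
Divide a set $I$ into its earlier half $I_1$ and its later half $I_2$, whose sizes differ by at most one. We put
\[A=\widehat{I_1},\qquad B=\widehat I\setminus A,\qquad Z=\widehat I\setminus(\widehat{I_1}\cup\widehat{I_2}).\]
For $u\in A$ let $\lambda(u)=(2+\sigma_A(u)/K)^{-2}$, which is $0$ if $\sigma_A(u)=\infty$. Let
\[D=\sum_x\sqrt{\min(\mu_{I_1}(x),\mu_{I_2}(x))},\qquad
E=\sum_{u\in A,\ \sigma_B(u)\ge K}\lambda(u).\]
The \emph{separation weight} of $I$ is $\omega(I)=D+|Z|+E$.
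\end{definition}

The next lemma says that, by paying about $\omega(I)/K$, we only need to work through half of $I$.

\begin{lemma}[Separation]\label{lem:sep}
Let $(\alpha,\beta)$ be an escape bound with $\alpha\le c_0/K$, and let $r\in I$ be false. Some escape from $(I,r)$ costs at most
\[\alpha|I|/2+\beta+O\bigl(\omega(I)/K+\Lambda^5\bigr).\]
\end{lemma}

\begin{proof}
By Remark~\ref{rem:core}, the premisses in $I$ of nodes of $A$ are in $A$, and those of nodes of $B$ are in $A\cup B$. Every false node that we pass to below is joined to $r$, through $I$, by a path of nodes that were unsettled at the start. So we are done as soon as such a node lies outside $I$.

Suppose first that $r\notin\widehat I$, and let $J=I\setminus\widehat I$. A node of $R(J,r)\cap J$ has more than $3q$ literals with no pivot in $I$. They are all in $L_r$, so the node is in $\Near(r)$. By~\eqref{eq:near} and Corollary~\ref{cor:base}, we escape from $(R(J,r)\cap J,r)$ at cost $O(\Lambda^5)$. The exit is outside $I$ or in $\widehat I$. We may therefore assume that $r\in\widehat I$.

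If $r\in A$, an escape from $(A,r)$ leaves $I$ at cost $\alpha|A|+\beta$. So let $r\in B$. Let $X$ be the set of atoms $x$ of the graph with $\mu_{I_1}(x)<\mu_B(x)$, and let $X'$ be the set of the others. Since $B\subseteq I_2\cup Z$,
\begin{equation}\label{eq:shared}
\sum_{x\in X}\sqrt{\mu_{I_1}(x)}+\sum_{x\in X'}\sqrt{\mu_B(x)}
=\sum_x\sqrt{\min(\mu_{I_1}(x),\mu_B(x))}\le D+|Z|.
\end{equation}

\begin{itemize}
\item \emph{Step 1: choosing a layer of $A$.}
We apply Lemma~\ref{lem:narrow} to $B$, $r$ and $X'$. By~\eqref{eq:shared}, this costs $O(\omega(I)/K)$.

In the resulting state, let $A_0$ be the set of exits of $(B,r)$ that lie in $A$. Let $A_i$ be the set of nodes at distance exactly $i$ from $A_0$, along paths of premisses made of unsettled nodes of $A$. These sets are kept fixed from now on.

Let $u\in A_0\cup\cdots\cup A_q$. There is $f\in A_0$ with $|L_u\setminus L_f|\le q$. Hence
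\begin{equation}\label{eq:late}
u\text{ has at most }2q\text{ unassigned literals over }X'.
\end{equation}
Moreover, each literal of $L_f$ is in $L_r$ or has a pivot in $B$. If $u\notin\Near(r)$, it follows that at most $2q$ literals of $L_u$ have no pivot in $B$, so that $\sigma_B(u)\ge q+1=K$. The sum of $\lambda$ over $A_0\cup\cdots\cup A_q$ is therefore at most $E+K\Lambda^5$. As in region growing~\cite{LR99}, we choose $t\in\{0,\ldots,q\}$ with
\[\sum_{u\in A_t}\lambda(u)\le E/K+\Lambda^5.\]

\item \emph{Step 2: narrowing that layer.}
For $u\in A_t$, call a literal $l\in L_u$ \emph{good} if its atom is in $X$ and $\mu_{I_1}(l)\ge\sigma_{I_1}(u)/(3q+1)$. At most $3q$ literals of $L_u$ fail this inequality. We treat each $u\in A_t$ in turn: while $u$ is unsettled and has at least $K$ unassigned good literals, we ask $K$ of them. By~\eqref{eq:late}, each unsettled node of $A_t$ is left with at most $q+3q+2q\le k$ unassigned literals.

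Let $l$ be good for $u$, and let $\mu=\mu_{I_1}(l)$. Since $u\in\widehat{I_1}$, we have $\mu\ge1$. Also $\sigma_A(u)\le\sigma_{I_1}(u)\le3K\mu$. Hence
\[\ln(1/\lambda(u))\le2\ln(2+3\mu)\le4\sqrt\mu.\]

To count the leaves, answer each question about $u$ at random, with probability $\lambda(u)$ for ``false''. On any branch, each $u$ receives at most one true answer, and $1-\lambda(u)\ge e^{-2\lambda(u)}$ because $\lambda(u)\le1/4$. Each false answer assigns $K$ new atoms of $X$, and we average the last display over them. So every branch has probability at least
\[\exp\Bigl(-2\sum_{u\in A_t}\lambda(u)-\frac4K\sum_{x\in X}\sqrt{\mu_{I_1}(x)}\Bigr).\]
The probabilities add up to $1$. By~\eqref{eq:shared} and the choice of $t$, the cost is $O(\omega(I)/K+\Lambda^5)$.

\item \emph{Step 3: testing the layer.}
We go through $A_t$, asking the unassigned literals of each unsettled node, and we stop if a node $u$ is false. There are at most $N+1$ outcomes. If $u$ is false, an escape from $(A,u)$ leaves $I$ at cost $\alpha|A|+\beta$. In the remaining outcome, all of $A_t$ is settled and we go on to Step~4.

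\item \emph{Step 4: escaping through $B$.}
We escape from $(B,r)$ at cost $\alpha|B|+\beta$, and we obtain a false exit $f$. If $f\notin I$, we are done. Otherwise $f\in A_0$. Then $t>0$, since $f$ was unsettled after Step~3.

Let $P=A_0\cup\cdots\cup A_{t-1}$. We apply Lemma~\ref{lem:narrow} to $P$, $f$ and $X$. Since $P\subseteq I_1$, this costs $O(\omega(I)/K)$ by~\eqref{eq:shared}. By~\eqref{eq:late}, the nodes of $R(P,f)\cap P$ now have at most $3q$ unassigned literals. Lemma~\ref{lem:finish} gives an escape from $(P,f)$ at cost at most $\ln(2N)$. An exit in $I$ would be an unsettled node of $A\setminus P$ at distance at most $t$ from $A_0$, hence an unsettled node of $A_t$. There is no such node, so we have left $I$.
\end{itemize}

On each branch the bound $(\alpha,\beta)$ is used at most once, for $A$ or for $B$. We conclude because $\alpha\max(|A|,|B|)\le\alpha(|I|+1)/2+c_0|Z|/K$.
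\end{proof}

\begin{definition}[Blocks]
The only \emph{block} of $U$ of depth $0$ is $U$. The blocks of depth $i+1$ are the two halves of the blocks of depth $i$.
\end{definition}

\begin{lemma}[Total weight]\label{lem:weight}
For every $h$, the separation weights of the blocks of $U$ of depth less than $h$ add up to at most $4|U|$.
\end{lemma}

\begin{proof}
We bound the three terms separately.
\begin{itemize}
\item $D$: for $0\le m_1\le m_2$ we have $\sqrt{m_1+m_2}\le\sqrt{m_2}+\frac12\sqrt{m_1}$, so that
\[\sqrt{m_1}\le2\bigl(\sqrt{m_1}+\sqrt{m_2}-\sqrt{m_1+m_2}\bigr).\]
For a fixed atom $x$, these bounds telescope to at most $2\sum_J\sqrt{\mu_J(x)}\le2\mu_U(x)$, where $J$ ranges over the blocks of depth $h$. The total is at most $2|U|$.
\item $|Z|$: it equals $|\widehat I|-|\widehat{I_1}|-|\widehat{I_2}|$, and these differences telescope to at most $|U|$.
\item $E$: suppose that $u$ contributes a non-zero term for a block $I$, with sets $A$ and $B$, and also for a block $I'$ of smaller depth, with set $A'$. Then $I\subseteq I'_1$, so $A'\supseteq\widehat I=A\cup B$. Hence $\sigma_{A'}(u)\ge\sigma_A(u)+\sigma_B(u)\ge\sigma_A(u)+K$. The contributions of $u$ thus add up to at most $\sum_{j\ge2}j^{-2}<1$.\qedhere
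\end{itemize}
\end{proof}

\begin{lemma}[Halving]\label{lem:half}
There is a constant $c_1$ with the following property. If $(\alpha,\beta)$ is an escape bound with $\alpha\le c_0/K$, and $h\ge1$ is an integer, then
\[\Bigl(\frac\alpha2+\frac{c_1}{Kh},\ \ 2^h(\beta+c_1\Lambda^5)\Bigr)\]
is an escape bound.
\end{lemma}

\begin{proof}
Let $r\in U$ be false. By Lemma~\ref{lem:weight}, the blocks of some depth less than $h$ have total weight at most $4|U|/h$. We use Lemma~\ref{lem:sep} to escape from the block of that depth which contains $r$. The exit is outside $U$ or in an earlier block. In the second case we continue from it in the same way. Each of the fewer than $2^h$ blocks is used at most once, and we add up their costs.
\end{proof}

\begin{theorem}[Simulation]\label{th:main}
Assume that $\phi$ has a justified run of length at most $N$, where $N\ge4$. Let $1\le k\le N/\log^{11}N$ and $M=N/k$. Then $\sq{\emptyset}{\phi}$ has a proof in \LKk\ of size $2^{O(M/\log M)}$.
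\end{theorem}

\begin{proof}
The preparation costs $O(M/\log M+\Lambda)$. Fix a state that it reaches. Let $c_2=\max(c_0,4c_1)$ and $h_j=\lceil(3/2)^j\rceil$, and put
\[\alpha_j=\frac{\min(c_0,\ c_2(2/3)^j)}K,\qquad\beta_0=\max(c_1,2)\,\Lambda^5,\qquad\beta_j=2^{h_j+1}\beta_{j-1}.\]
By induction, each $(\alpha_j,\beta_j)$ is an escape bound. If $\alpha_j=c_0/K$, which includes the case $j=0$, this follows from Corollary~\ref{cor:base}. Otherwise we apply Lemma~\ref{lem:half} with $h=h_j$, and we use
\[\frac{\alpha_{j-1}}2+\frac{c_1}{Kh_j}\le\Bigl(\frac34c_2+c_1\Bigr)\frac{(2/3)^j}K\le\alpha_j.\]

We have $\sum_{i=1}^j(h_i+1)\le5(3/2)^j$. Take the largest $j$ with $5(3/2)^j\le\frac12\log M$, or $j=0$ if there is none. Then $\alpha_jN=O(M/\log M)$ and $\beta_j=O(\sqrt M\Lambda^5)$. Since $\Lambda^{11}\le M$, we get $\beta_j=O(M^{21/22})=O(M/\log M)$.

We escape from the set of all unsettled nodes, starting at the root. There is no exit, so we obtain a $k$-tree with $2^{O(M/\log M)}$ leaves in total. Lemma~\ref{lem:toproof} multiplies this number by $O(N)$, which the exponent absorbs.
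\end{proof}

\begin{remark}
No cut of width less than $2$ is used, so for $k=1$ the proof is cut-free. The construction also applies to any refutation graph. For $k=1$ and the empty theory, it gives the upper bound of~\cite{BIW04} without the factor $\log\log N$.
\end{remark}

\section{Encoding \DPLLT\ in \LKp}

In this section we carry the bounds over to the focused sequent calculus \LKp\ of~\cite{FLM12}. We also translate proofs of both systems back into search trees, as the lower bound requires.

\subsection{Preliminaries: \LKp\ on clauses}

A clause is written with the negative disjunction $\vee^-$, and a unit clause is a literal. A sequent $\Theta\vdash$ has a context $\Theta$ of clauses, and it carries a set of literals that have been declared positive. On such sequents the rules of \LKp, read upwards, group into the following steps.
\begin{itemize}
\item Polarisation declares a literal positive, provided that its negation is not.
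\item The theory rule closes the branch if the literals of $\Theta$ are inconsistent with $\T$.
\item A focusing phase decomposes the negation of a clause $l_1\vee^-\cdots\vee^-l_j$ of $\Theta$. Its size is at least $j$ and at most $O(j)$. For each $i$ there are two possibilities. If $l_i^\perp$ is positive and $l_i$ is inconsistent with $\T$ and the literals of $\Theta$, that branch is closed. If $l_i$ is positive, it leaves the premiss $\Theta,l_i\vdash$.
\item An analytic cut has the premisses $\Theta,l\vdash$ and $\Theta,l^\perp\vdash$, where $l$ appears in $\Theta$.
\item A general cut of width $j$ has the premisses $\Theta,l_1,\ldots,l_j\vdash$ and $\Theta,l_1^\perp\vee^-\cdots\vee^-l_j^\perp\vdash$.
\end{itemize}

\begin{definition}
A \emph{focused $k$-proof} of $\phi$ is a proof of $\phi\vdash$, with no literal polarised at the root, whose general cuts have width at most $k$. Analytic cuts are allowed. Its size counts all its nodes.
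\end{definition}

\subsection{Simulation}

\begin{theorem}\label{th:focused}
Under the same hypotheses, the size bounds of Theorems~\ref{th:basic} and~\ref{th:main} hold for focused $k$-proofs of $\phi$.
\end{theorem}

\begin{proof}
It suffices to redo Lemma~\ref{lem:toproof}. We match the state $(\rho,\Gamma)$ with the sequent $\rho,\Gamma\vdash$. Splits become analytic cuts, and cuts become general cuts.

At a leaf, the theory rule applies if the literals of the context are inconsistent with $\T$. Otherwise some $C\in\Gamma$ has $C^\perp\subseteq\rho$. We declare the literals of $C^\perp$ positive and focus on $C$. This closes the leaf with $O(\nu)$ inferences.
\end{proof}

In the \emph{empty theory}, the atoms are propositional, and a set of literals is inconsistent only if it contains a complementary pair.

\begin{lemma}[From proofs to trees]\label{lem:totree}
In the empty theory, a proof of $\sq{\emptyset}{\phi}$ in \LKk, or a focused $k$-proof of $\phi$, of size $s$ gives a $k$-tree for $\phi$ with $O(s)$ leaves.
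\end{lemma}

\begin{proof}
Say that a state \emph{covers} a clause $C$ if some known clause is included in $C\cup\rho^\perp$. A state that covers a false clause is final. If $l\in\rho$, the state covers the unit clause $l$, because $l\vee l^\perp$ is known.

We go up the proof with a state that covers every clause of the current sequent, and we stop at final states. In \LKk\ we also keep $\Delta\subseteq\rho$, so $\Delta$ is consistent unless the state is final. By case analysis:
\begin{itemize}
\item \emph{Split} and analytic cuts become splits. \emph{Cut} and general cuts become cuts.
\item \emph{Assert} on $l$ becomes a split, whose child with $l^\perp$ is final.
\item \emph{Resolve} on $l$ needs no move, since $l^\perp\in\Delta$. \emph{Subsume} and polarisation need none either. At \emph{Empty} the state is final.
\item The theory rule uses two complementary unit clauses. We split on their atom, and both children are final.
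\item For a focusing phase, we split on the atoms of $l_1,\ldots,l_j$ until one of these literals is true. If all are false, the state is final. If $l_i$ is true, the state covers $\Theta,l_i$. We then continue with that premiss, or we finish as for the theory rule.\qedhere
\end{itemize}
\end{proof}

\section{Optimality of the encodings}

In this section we show that the exponent of Theorem~\ref{th:main} is optimal. We work in the empty theory.

As in~\cite{BIW04,EGM04}, we use formulas that propagate disjunctions through a graph, and a Prover--Delayer argument~\cite{PI00}. The disjunctions must be wider than $k$. With the usual pebbling formulas, combining two of them takes on the order of $k^2$ steps. We bring this down to $O(k)$ by adding atoms that select one of the two.

The difficulty is that one cut may mention many selectors. We limit this with a random restriction of parity gadgets, as in~\cite{Ben09}. We then use a family of assignments that is closed under forgetting, in the spirit of~\cite{AD08}. It comes from graphs of the kind introduced by Erd\H os, Graham and Szemer\'edi~\cite{EGS75}.

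\subsection{Preliminaries: dense paths}

The following is Theorem~3.6 of~\cite{BHO20}, with the definition of a reliable exact spanner spelt out.

\begin{theorem}[Buchin, Har-Peled and Ol\'ah]\label{th:spanner}
There is a constant $\gamma\ge1$ such that, for every $n\ge2$, some graph $G$ on $\{1,\ldots,n\}$ with $O(n\log n)$ edges has the following property. For every set $Y$ of vertices there is $Y^+\supseteq Y$, with $|Y^+|\le\gamma|Y|$, such that any two vertices outside $Y^+$ are joined by an increasing path that avoids $Y$.
\end{theorem}

We fix such a graph. Taking $Y=\emptyset$ shows that $1,2,\ldots,n$ is a path.

\begin{definition}[Dense path]
An increasing path of $G$ is \emph{dense} if, for every $t\le n$, it misses at most $t/4$ of the vertices $1,\ldots,t$. In particular, it starts at $1$.
\end{definition}

\begin{lemma}[Rerouting]\label{lem:reroute}
Let $P$ be a dense path and let $|Y|\le n/(12\gamma)$. There is a dense path $P'$ whose last vertex is not in $Y$, and such that every vertex of $Y$ on $P'$ is also on $P$, with the same successor.
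\end{lemma}

\begin{proof}
Let $v_1<\cdots<v_s$ be the vertices of $P$ outside $Y^+$. We have $v_s\ge s\ge3n/4-n/12=2n/3$. The other vertices form an initial gap before $v_1$, inner gaps between consecutive $v_i$, and a final gap after $v_s$. For a gap $I$, let $m_I$ be the number of its vertices missed by $P$, and let $y_I=|I\cap Y^+|$. Then $|I|\le m_I+y_I$.

To \emph{replace} the gap after $v_i$ is to use an increasing path that avoids $Y$, starts at $v_i$, and visits all vertices of the gap outside $Y^+$. For an inner gap, this path ends at $v_{i+1}$. For the final gap, it ends at the largest vertex outside $Y^+$. Such a path exists by Theorem~\ref{th:spanner}, and it misses at most $y_I$ vertices of the gap.

We obtain $P'$ by replacing the final gap and every inner gap with $m_I\ge2y_I$. A vertex of $Y$ on $P'$ lies in a gap that was kept, so the conditions about $Y$ hold.

For the initial gap, $m_I\le(m_I+y_I)/4$, and so $m_I\le2y_I$. Thus $P'$ misses at most $\min(m_I,2y_I)$ vertices of each gap other than the final one. It remains to check density at each $t$.
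\begin{itemize}
\item If $t\le v_s$ is not in a replaced gap, then up to $t$ the path $P'$ misses no more vertices than $P$ does.
\item Suppose that $t$ is in a replaced inner gap $I$, after $v_i$. Let $P$ miss $m$ vertices up to $v_i$. Density of $P$ at the end of $I$ gives $m+m_I\le(v_i+m_I+y_I)/4$. With $m_I\ge2y_I$, this yields $m+y_I\le v_i/4\le t/4$. Up to $t$, the path $P'$ misses at most $m+y_I$ vertices.
\item If $t>v_s$, then $P'$ misses at most $2|Y^+|\le n/6\le t/4$ vertices in all.\qedhere
\end{itemize}
\end{proof}

\subsection{Lower bound}

\begin{definition}[Cells]
Let $v<n$ have the larger neighbours $u_1,\ldots,u_d$. It gives the \emph{cells} $(v,1),\ldots,(v,d)$. The cell $a=(v,j)$ has two \emph{successors}. The first is $a_0=(u_j,1)$. The second is $a_1=(v,j+1)$ if $j<d$, and $a_1=a_0$ if $j=d$. There is one more cell, $(n,1)$, which has no successor.

The \emph{lift} of an increasing path is a sequence of cells. Each edge from $v$ to $u_j$ contributes $(v,1),\ldots,(v,j)$, and the last vertex $w$ contributes $(w,1)$.
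\end{definition}

\begin{definition}[The formula $\phi_{n,k}$]
Each cell $a$ has atoms $x_{a,1},\ldots,x_{a,4k}$, whose disjunction is written $H_a$. Each cell $a\ne(n,1)$ also has two \emph{selectors} $z_a$ and $z'_a$. The clauses of $\phi_{n,k}$ are:
\begin{enumerate}
\item $H_{(n,1)}$;
\item $x_{(1,1),i}^\perp$, for every $i$;
\item for every $a\ne(n,1)$, every $i$ and all $e,e'\in\{0,1\}$, the clause with $4k+3$ literals that expresses
\[(z_a=e)\wedge(z'_a=e')\wedge x_{b,i}\ \rightarrow\ H_a,\qquad\text{where }b=a_{e\oplus e'}.\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:run}
The formula $\phi_{n,k}$ has a justified run of length $O(kn\log n)$.
\end{lemma}

\begin{proof}
We learn the clauses $H_a$, treating each cell after its successors. We decide the $4k$ literals of $H_a^\perp$, and we go through the four values of $(z_a,z'_a)$ with Decide and Backtrack. For each value, $4k$ unit propagations falsify $H_b$, where $b$ is the selected successor. Then $4k$ resolution steps give the clause saying that this value implies $H_a$. Three more resolution steps give $H_a$, which we learn before restarting.

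There are $O(n\log n)$ cells. At the end we propagate the unit clauses and fail on $H_{(1,1)}$.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $n>24\gamma$. If $\phi_{n,k}$ has a $k$-tree with $S$ leaves, then
\[\log_{4/3}(2S)+2\log S>\frac n{12\gamma}-2.\]
\end{lemma}

\begin{proof}
Assume that the inequality fails. We shall walk down the tree to a leaf that is not final.

\emph{A restriction.} We draw a set of literals $\tau_0$, making all choices uniformly and independently. In each cell, we group the $4k$ atoms $x_{a,i}$ into fixed pairs and make one atom of each pair false. The other $2k$ are called \emph{free}. In each cell with selectors, we pick one of the two and give it a random value. Any atom of the tree that does not occur in $\phi_{n,k}$ is made false.

A set of literals \emph{touches} $a$ if it contains a positive literal $x_{a,i}$ or a literal on a selector of $a$. A set that touches $t$ cells is consistent with $\tau_0$ with probability at most $(3/4)^t$. The tree has fewer than $2S$ states. So we can fix $\tau_0$ such that, in every state whose $\rho$ is consistent with $\tau_0$, the set $\rho$ touches at most $\log_{4/3}(2S)$ cells.

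\emph{Viable assignments.} Let $\tau\supseteq\tau_0$ be a consistent set of literals. A cell $a$ is \emph{marked} if some $x_{a,i}$ is in $\tau$. It \emph{points to} $a_{e\oplus e'}$ if $\tau$ gives its selectors the values $e$ and $e'$. A \emph{witness} for $\tau$ is a dense path such that no cell of its lift is marked, and every cell of its lift that points somewhere is followed by the cell it points to.

We call $\tau$ \emph{viable} if it is consistent and has a witness. A cell is \emph{excluded} if it lies on the lift of every witness. The path $1,\ldots,n$ is a witness for $\tau_0$. Adding literals can only remove witnesses. So viability passes to subsets that include $\tau_0$, and excluded cells stay excluded. Making an unassigned $x_{a,i}$ false preserves viability. So does making it true, provided that $a$ is not excluded.

We need the following property.
\begin{itemize}
\item[$(*)$] Let $\tau$ be viable, with at most $n/(12\gamma)-2$ cells that are marked or point somewhere. For every cell $a$, there is a witness whose lift avoids $(n,1)$ and does not end at $a$.
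\end{itemize}
To prove it, let $Y$ consist of $n$ and the first coordinates of $a$ and of those cells. Apply Lemma~\ref{lem:reroute} to $Y$ and a witness $P$. A marked or pointing cell on the lift of $P'$ is also on the lift of $P$, and is followed there by the same cell. So $P'$ is a witness. Its last vertex is not in $Y$, which gives the two other claims.

\emph{The walk.} We start at the root with $\tau=\tau_0$. At each state $(\rho,\Gamma)$ we maintain the following:
\begin{enumerate}
\item[(i)] $\tau$ is viable and includes $\rho$;
\item[(ii)] no viable extension of $\tau$ makes a clause of $\Gamma\setminus\phi_{n,k}$ false;
\item[(iii)] every cell with at least $k$ false free atoms is marked or excluded.
\end{enumerate}

At a cut on $C$ there are three cases.
\begin{itemize}
\item If $\tau\cup C^\perp$ is not viable, we go to the true child.
\item Otherwise, suppose that $C$ contains a positive literal $x_{a,i}$, unassigned by $\tau$, with $a$ not excluded. We call this step a \emph{choice}, and we go to a child with at most half of the remaining leaves. We add $x_{a,i}$ to $\tau$ if it is the true child, and $C^\perp$ if it is the false child.
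\item In the remaining case, we add $C^\perp$ to $\tau$ and go to the false child.
\end{itemize}

At a split on an atom assigned by $\tau$, we follow $\tau$. A split on an unassigned $x_{a,i}$ is treated like a cut on the unit clause $x_{a,i}$. The first case cannot arise there, so the chosen literal is added to $\tau$. At a split on an unassigned selector of $a$, we take the witness given by $(*)$. If $a$ is on its lift, we choose the value that makes $a$ point to the next cell. Otherwise we choose either value. In both cases we add that literal to $\tau$.

All these steps preserve (i) and (ii). After each of them, while some cell violates (iii), we \emph{repair} that cell by making one of its unassigned free atoms true. Such a cell is neither marked nor excluded, so it had fewer than $k$ false free atoms before the step. It now has fewer than $2k$. Hence the repair is possible, and it preserves viability.

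\emph{Counting.} There are at most $\log S$ choices. A free atom of a cell that is not excluded can only be made false at a choice, and each choice makes at most $k$ of them false. A repaired cell has at least $k$ such atoms and is repaired only once. So there are at most $\log S$ repairs.

A cell that is marked or points somewhere is touched by $\rho$, or was marked by a choice or a repair. There are thus at most $\log_{4/3}(2S)+2\log S$ such cells. By our assumption, $(*)$ applies throughout the walk, which therefore reaches a leaf.

\emph{The leaf.} By (i) and (ii), a known clause that is false there must belong to $\phi_{n,k}$. We rule out the three kinds.
\begin{enumerate}
\item If $H_{(n,1)}$ is false, then $(n,1)$ is excluded by (iii). This contradicts $(*)$.
\item If $x_{(1,1),i}^\perp$ is false, then $(1,1)$ is marked. But it lies on the lift of every dense path.
\item If a clause of the third kind is false, then $a$ is excluded by (iii), and it points to a marked cell $b$. The lift of a witness contains $a$, and hence $b$, which is impossible.
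\end{enumerate}
So the leaf is not final.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
There is a constant $c>0$ such that the following holds in the empty theory. Let $k\ge1$ and $M=N/k\ge1/c$. Some formula $\phi$ has a justified run of length at most $N$, while every proof of $\sq{\emptyset}{\phi}$ in \LKk, and every focused $k$-proof of $\phi$, has size at least $2^{cM/\log M}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:run}, for large $M$ we can choose $n=\Theta(M/\log M)$ so that $\phi_{n,k}$ has a justified run of length at most $N$. By Lemmas~\ref{lem:totree} and~\ref{lem:hard}, its proofs in both systems have size $2^{\Omega(n)}$.
\end{proof}

\begin{corollary}
For either calculus, let $s(N,k)$ be the size of a smallest proof with cuts of width at most $k$, in the worst case over all consistent theories and all inputs that have a justified run of length at most $N$. As $N\to\infty$:
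\begin{itemize}
\item $s(N,k)=2^{\Theta(N/(k\log(N/k)))}$, uniformly for $1\le k\le N/\log^{11}N$;
\item $s(N,k)$ is polynomial in $N$ if $k=\Omega(N/\log N)$;
\item $s(N,k)$ is superpolynomial in $N$ if $k=o(N/(\log N\log\log N))$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorems~\ref{th:basic}, \ref{th:main}, \ref{th:focused} and~\ref{th:lower}. In the last case, $M/(\log M\log N)$ tends to infinity.
\end{proof}

\begin{remark}
For $N/\log^{11}N<k\le N/\log N$, our upper and lower bounds differ by a factor $O(\log\log N)$ in the exponent. We leave that range open.
\end{remark}

\end{document}
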